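\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assmpt}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\par\noindent{\bf PROOF.} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\zz}{\mathsf{z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\allowdisplaybreaks

\title{Minimal Sampling Rate for Discrete-time Disturbance Observers: Matching Bounds for Linear Time-invariant Control of Uncertain Minimum Phase Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constant factors, the sampling rate that a linear time-invariant digital controller with a zero-order hold needs in order to stabilize a class of uncertain scalar minimum phase plants. The plants have relative degree $\nu$ and order at most $n$, where $n\ge\nu+2$. Their poles and zeros have modulus at most $R$, their gain is known within a factor $K\ge2$, and their normalized frequency response has modulus at least $\mu$, where $\mu\le e^{-n}$. The rate is $R(\nu\sqrt K\ln(1/\mu)+A)$, with $A=\mu^{-1/(\nu+1)}$ for odd $\nu$ and $A=(n/\mu)^{1/(\nu+2)}$ for even $\nu$. An explicit disturbance observer attains it, and the lower bound holds for controllers of every order. Matching bounds are also obtained when a sensitivity peak of at least $2$ and an attenuation of at least 20 dB over a band are prescribed. Sampling zeros cost only the factor $\nu$. The term $A$ is caused by aliasing, and it can be exponential in the order even for plants of relative degree one with known real zeros. An analog low-pass filter removes the exponential dependence.
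\end{abstract}

\section{Introduction}

The disturbance observer (DOB) of \citet{Ohnishi} is valued for a strong robustness property. If a plant is of minimum phase and the sign of its gain is known, a suitable DOB stabilizes it under parametric uncertainty of any bounded size \citep{SJ}. The price is a large bandwidth. In a digital implementation the bandwidth is limited by the sampling rate, so the designer has to know how much sampling a given amount of uncertainty requires.

For servo systems with conventional filters, restrictions on the product of observer bandwidth and sampling period were obtained by \citet{GHO} and \citet{Sari}. For plants of arbitrary order, \citet{Park} analyzed the discrete-time DOB (DT-DOB) as the sampling period tends to zero. They showed that the closed-loop poles split into slow and fast groups, that the sampling zeros of \citet{AHS} enter only the fast group, and that a Q-filter of small gain stabilizes this group. Their work is our starting point. In continuous time, \citet{KC} recently gave a finite procedure that optimizes the time constant of a Q-filter of fixed shape.

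Limitations that hold for all linear time-invariant (LTI) controllers have been studied along other lines. The largest gain margin of one known plant was found by conformal mapping in \citet{Tann} and \citet{KT}, and its trade-off with sensitivity was studied by \citet{YA}. Loops of constant phase, which tolerate large gain variations, go back to \citet{Bode}; see also \citet{HS}. Performance limitations of sampled-data loops with a known plant appear in \citet{FMB} and \citet{CHQM}. Conditions for the sampled zeros of a given plant to be stable appear in \citet{FD} and \citet{HYA}.

These results leave three questions open. First, the theorem of \citet{Park} holds for sufficiently fast sampling, but does not say how the required rate depends on the order, the relative degree and the uncertainty. Second, the instability of one DT-DOB does not show that other controllers fail at the same rate. Third, it is not clear whether the sampling zeros are the most expensive effect of sampling.

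We answer these questions for LTI digital controllers with a zero-order hold. For the single-input single-output plant class and the specification of Section~\ref{sec:prob}, the necessary and sufficient sampling rate is, up to absolute constant factors,
\begin{equation}\label{eq:F}
F:=\nu K^{q}\Big(R\ln\frac1\mu+\Omega\ln\frac1\varepsilon\Big)+RA,
\end{equation}
where
\begin{equation}\label{eq:qA}
q:=\frac{\pi}{2\pi-2\arcsin(1/M)},\qquad
A:=\begin{cases}\mu^{-1/(\nu+1)},&\nu\text{ odd},\\ (n/\mu)^{1/(\nu+2)},&\nu\text{ even}.\end{cases}
\end{equation}
Here $\nu$ is the relative degree, $n\ge\nu+2$ bounds the order, $R$ bounds the poles and zeros, and $K\ge2$ is the gain ratio. The number $\mu\le e^{-n}$ measures how deeply the frequency response may dip. The sensitivity must be at most $M\ge2$ at all frequencies and at most $\varepsilon\le1/10$ below the frequency $\Omega$. Robust stabilization alone is the case $M=\infty$, $\Omega=0$, for which $q=1/2$.

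The upper bound is attained by a DT-DOB, so on this class the DOB structure loses at most a constant factor against any LTI controller. The sampling zeros account for the factor $\nu$ in the first term. The second term comes from aliasing and is most severe when the relative degree is small. It is present even for $\nu=1$, where there are no sampling zeros.

The conformal mapping in our lower bound and the constant-phase loop in our design are taken from the classical works above. In particular, the square root law for one known unstable plant follows from \citet{Tann}. The new ingredients are a fixed point argument that turns aliasing into an obstruction for every LTI controller, and a design and estimates that are uniform in all the parameters. To our knowledge, neither the two-sided bound nor the exponential obstruction has appeared before.

Section~\ref{sec:basic} collects estimates for sampled-data models. Section~\ref{sec:design} constructs the DT-DOB, and Section~\ref{sec:main} proves the lower bound and the main theorem. Consequences are discussed in Section~\ref{sec:rem}, and Section~\ref{sec:ex} gives an example with exponential sampling rate.

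\medskip\noindent{\bf Notation}: We write $j=\sqrt{-1}$, $t^+=\max\{t,0\}$ and $\ln^+t=(\ln t)^+$. The Riemann zeta function is $\zeta$. Arguments, logarithms and powers are principal. A polynomial is Schur if its roots lie in the open unit disc. The constants implied by $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute, that is, independent of every parameter. The symbols $c_0$ and $\eta_0$ denote absolute constants in $(0,1/2]$, taken small enough for the finitely many requirements placed on them below.

\section{Problem Formulation}\label{sec:prob}

Let the continuous-time plant be $y=P(s)(u+d)$, with input $u$, disturbance $d$, and real rational transfer function
\[
P(s)=g\,\frac{\prod_i(s-\zz_i)}{\prod_i(s-\pp_i)}.
\]

\begin{assmpt}\label{asm}
The plant belongs to the set $\mathcal P=\mathcal P(n,\nu,R,\mu,K)$ of all transfer functions of relative degree $\nu\ge1$ and order at most $n$ such that
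\begin{itemize}
\item[(a)] $1\le g\le K$;
\item[(b)] $|\pp_i|\le R$, $|\zz_i|\le R$ and $\re\zz_i<0$ for all $i$;
\item[(c)] $|P(j\omega)|\ge g\mu/|j\omega+R|^{\nu}$ for all real $\omega$.
\end{itemize}
The parameters satisfy $n\ge\nu$, $R>0$, $K\ge2$ and $0<\mu\le e^{-n}$.
\end{assmpt}

The lower bound $1$ on $g$ is a normalization, and the poles may be unstable. Item (c) quantifies the minimum phase property: it bounds the $H_\infty$ norm of the normalized inverse $g/((s+R)^\nu P)$ by $1/\mu$. The set $\mathcal P$ grows when $R$ or $K$ increases and when $\mu$ decreases. Thus every compact coefficient box of minimum phase plants, as in \citet{Park}, is contained in some $\mathcal P$ after its gain is normalized. We put $\ell:=\ln(1/\mu)$, so that $\ell\ge n\ge\nu$.

The input is generated by a zero-order hold (ZOH) and the output is read by an ideal sampler, both of period $\Delta$. Let $P^\dd=N^\dd/D^\dd$ be the ZOH equivalent model, where $D^\dd(z)=\prod_i(z-e^{\pp_i\Delta})$. An \emph{LTI digital controller} is a law $u^\dd=-C(z)y^\dd$, where $C=N_{\mathsf c}/D_{\mathsf c}$ is a proper real rational function of any order, in lowest terms. It may depend on $\Delta$ and on all the parameters, but not on $P$. The loop gain, the sensitivity and the characteristic polynomial are
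\[
L:=CP^\dd,\qquad S:=\frac1{1+L},\qquad \Psi:=D^\dd D_{\mathsf c}+N^\dd N_{\mathsf c}.
\]
Fix $M\in[2,\infty]$, $\Omega\ge0$ and $0<\varepsilon\le1/10$. A controller \emph{meets the specification} if, for every $P\in\mathcal P$,
\begin{itemize}
\item[(S1)] the loop is internally stable, that is, $\Psi$ is Schur;
\item[(S2)] $|S|\le M$ on the unit circle;
\item[(S3)] $|S|\le\varepsilon$ at $z=e^{j\omega\Delta}$ for all $|\omega|<\Omega$.
\end{itemize}
Item (S3) says that feedback reduces the sampled steady-state response to a sinusoidal disturbance in the band by the factor $\varepsilon$. Item (S2) is void if $M=\infty$, and (S3) is void if $\Omega=0$. With $\varphi:=\arcsin(1/M)\in[0,\pi/6]$, the exponent in \eqref{eq:qA} satisfies $q(\pi-\varphi)=\pi/2$ and $1/2\le q\le3/5$.

The problem is to decide for which $\Delta$ the specification can be met.

\section{Estimates for Sampled-data Models}\label{sec:basic}

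In all constructions and proofs we measure time in units of $\Delta$ and absorb the known factor $\Delta^\nu$ into the controller. The sampling period is then $1$, the gain range and $\mu$ are unchanged, and $R$ and $\Omega$ become
\[
\rho:=R\Delta,\qquad \theta_0:=\Omega\Delta .
\]
Discrete-time transfer functions are regarded as functions of $w:=1/z$, so the unstable region is the closed disc $|w|\le1$. We write
\[
w=e^{-s},\qquad v:=1-w,\qquad s_k:=s+2\pi jk\quad(k\in\mathbb Z).
\]
Poisson summation applied to the step response gives the standard formula \citep{AHS}
\begin{equation}\label{eq:alias}
P^\dd=v\sum_{k\in\mathbb Z}\frac{P(s_k)}{s_k}=v\Big(\frac{P(s)}s+g\,a(s)\Big),\qquad a(s):=\sum_{k\ne0}\frac{P(s_k)}{g\,s_k}.
\end{equation}
We call $a$ the \emph{aliasing term}. For $P=1/s^\nu$, the same reference gives
\begin{equation}\label{eq:b}
b(w):=\sum_{k\in\mathbb Z}\Big(\frac v{s_k}\Big)^{\nu+1}=\frac{w\,B_{\nu-1}(w)}{\nu!}.
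\end{equation}
Here $B_{\nu-1}$ is the Euler--Frobenius polynomial. It has degree $\nu-1$, and its coefficients are positive and sum to $\nu!$.

\begin{lem}\label{lem:b}
For $|w|\le1$ we have $|b|\le1$ and $|1-b|\le\nu|v|$, and $b=1$ only at $w=1$. For $\re s\ge0$ we have $|v|\le|s_k|$ for all $k$, and $\sum_k|v/s_k|^{\nu+1}\le1$.
\end{lem}

\begin{pf}
The first statements hold because $b$ is a convex combination of $w,\dots,w^\nu$ with positive weights. The numbers $v/s_k=\int_0^1e^{-s_kt}dt$ are the Fourier coefficients of $e^{-st}$, which has modulus at most $1$ on $[0,1]$. Parseval's identity gives $\sum_k|v/s_k|^2\le1$, and the remaining statements follow.
\end{pf}

The next two lemmas describe $P^\dd$ near $w=1$ and on the negative real axis. In both, $P$ is any plant of relative degree $\nu$ and order at most $n$ whose poles and zeros have modulus at most $\rho$. The proofs are in the Appendix.

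\begin{lem}\label{lem:alias}
Let $\eta:=n\rho+\nu|s|\le1$ and $\sigma:=\sum_i\pp_i-\sum_i\zz_i-(\nu+1)s$. Then
\[
a(s)=\begin{cases}
2\zeta(\nu+1)(2\pi j)^{-\nu-1}\big(1+O(\eta^2)\big),&\nu\text{ odd},\\
2\zeta(\nu+2)(2\pi j)^{-\nu-2}\big(\sigma+O(\eta^2)\big),&\nu\text{ even}.
\end{cases}
\]
\end{lem}

\begin{lem}\label{lem:zeros}
If $n\rho\le\eta_0$ and $\nu\ge112$, then $P^\dd$ has at least $\nu/8$ distinct zeros in $-1/e\le w<0$.
\end{lem}

To treat both parities together, let $\chi:=0$ for odd $\nu$ and $\chi:=1$ for even $\nu$. Then $A^{\nu+1+\chi}=n^\chi/\mu$.

\section{Construction of the Discrete-time Disturbance Observer}\label{sec:design}

The design has three parts. The nominal model is a lower envelope of the plants at low frequencies. The loop has phase close to $-(\pi-\varphi)$ over the range in which the crossover can lie. Finally, the Q-filter is built from $b(w)$ in place of the unit delay $w$, so that no sampling zero is inverted.

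Put
\[
\Lambda:=\ell\rho+\theta_0\ln\frac1\varepsilon,\qquad \alpha:=K^{-q},\qquad \vartheta:=\frac1q\in\Big[\frac53,2\Big].
\]
Let $N_1:=\lceil5\ell\rceil\le6\ell$ and $N_2:=\lceil2\ln(1/\varepsilon)\rceil\le3\ln(1/\varepsilon)$, and define
\[
W_1(s):=\Big(\frac{s+3\rho}{s+\rho}\Big)^{N_1},\qquad
W_2(s):=\Big(\frac{s+3\theta_0}{s+\theta_0}\Big)^{N_2},\qquad
H:=(v+\rho)^\nu W_1(v)W_2(v).
\]
Note that $|W_2(s)|\ge1$ for $\re s\ge0$, and that $W_2=1$ if $\Omega=0$. Choose a real rational function $T$ such that
\begin{equation}\label{eq:T}
\big|T(t)(1+\alpha-t)^{\vartheta-1}-1\big|\le\alpha/20\qquad\text{for }|t|\le1 .
\end{equation}
For $M=\infty$ one takes $T(t)=1/(1+\alpha-t)$. Otherwise, a Taylor polynomial of $(1+\alpha-t)^{1-\vartheta}$ of high enough degree will do. The DT-DOB is
\begin{equation}\label{eq:dob}
u^\dd=Qu^\dd-\Gamma y^\dd,\qquad
Q:=\frac{bJ}{1-b+bJ},\qquad \Gamma:=\frac{HJ}{1-b+bJ},\qquad J:=\frac{(3-2b)\,T(b)}{800K}.
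\end{equation}
Its nominal model is $P^\dd_{\mathsf n}=b/H$, and $\Gamma=Q/P^\dd_{\mathsf n}$ is implemented as one filter after the factor $b$ has been cancelled. Placing uninvertible zeros in the filter is a familiar device of internal model control \citep{MZ}. The resulting controller is $C=JH/(1-b)$.

For $P\in\mathcal P$, put $E(s):=(s+\rho)^\nu P(s)/g$. We first verify the envelope property.

\begin{lem}\label{lem:env}
For $\re s\ge0$ we have $|W_1(s)E(s)|\ge1$ and $|E(s)|\ge\mu^{\min\{1,\,12\rho/|s+\rho|\}}$.
\end{lem}

\begin{pf}
The function $E$ is a product of at most $2n$ factors $(1-t_i/s)^{\pm1}$ with $|t_i|\le\rho$. At $s=j\omega$, the first-order terms of their logarithms have a purely imaginary sum, because $E$ has real coefficients. Since $|\ln(1-t)+t|\le|t|^2$ for $|t|\le1/2$, we get $-\ln|E(j\omega)|\le2n\rho^2/\omega^2$ for $|\omega|\ge2\rho$. For all $\omega$, Assumption~\ref{asm}(c) gives $-\ln|E(j\omega)|\le\ell$. With $t:=\rho^2/(\omega^2+\rho^2)\in(0,1]$ and $n\le\ell$, these two bounds yield
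\[
-\ln|E(j\omega)|\le5\ell t\le\tfrac12N_1\ln(1+8t)=\ln|W_1(j\omega)| .
\]
The functions $1/E$ and $1/(W_1E)$ are analytic and bounded in the closed right half-plane. The maximum principle gives $|E|\ge\mu$ and $|W_1E|\ge1$ there. Finally, $|W_1(s)|\le(1+2\rho/|s+\rho|)^{N_1}\le\exp(12\ell\rho/|s+\rho|)$.
\end{pf}

The next lemma shows that the compensated plant $X:=HP^\dd/g$ is close to $b$ away from $w=1$, and is not small near $w=1$.

\begin{lem}\label{lem:X}
Suppose that $\nu\Lambda\le c_0$ and $\rho A\le c_0$. Then, for every $P\in\mathcal P$ and $|w|\le1$,
\begin{itemize}
\item[(a)] $|X-b|\le30\Lambda/|v|$ if $|v|\ge1000\Lambda$;
\item[(b)] $|X|\ge|W_2(s)|/4$ if $|v|\le1000\Lambda$, where $s=-\ln w$.
\end{itemize}
\end{lem}

\begin{pf}
(a) By continuity we may assume $w\ne0$. With $U(s):=s^\nu P(s)/g$, \eqref{eq:alias} and \eqref{eq:b} give
\[
X-b=\sum_k\Big(\frac v{s_k}\Big)^{\nu+1}\Big(\frac H{v^\nu}U(s_k)-1\Big).
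\]
Since $|s_k|\ge|v|$, the quantity $HU(s_k)/v^\nu$ is a product of factors $(1+t_i)^{\pm1}$ with
\[
\sum_i|t_i|\le\frac{(\nu+4N_1+2n)\rho+4N_2\theta_0}{|v|}\le\frac{27\Lambda}{|v|}=:\delta\le0.027 .
\]
Such a product differs from $1$ by at most $\delta/(1-\delta)\le30\Lambda/|v|$. Now apply Lemma~\ref{lem:b}.

(b) By continuity we may assume that $s\ne0$ and that $s$ is not a pole of $P$. For small $c_0$ we have $|v|\le1/2$, hence $|s-v|\le|v|^2$. By \eqref{eq:alias},
\begin{equation}\label{eq:Xfac}
X=W_1(v)W_2(v)E(s)\cdot\Big(\frac{v+\rho}{s+\rho}\Big)^{\nu}\frac vs\cdot\Big(1+\frac{s(s+\rho)^\nu a(s)}{E(s)}\Big).
\end{equation}
The middle factor is $1+O(\nu|v|)=1+O(c_0)$. The segment from $v$ to $s$ lies in the closed right half-plane, at distance at least $|v|/2$ from the origin. On it, the logarithmic derivative of $W_1W_2$ has modulus at most $8(N_1\rho+N_2\theta_0)/|v|^2$. Hence $W_1(v)W_2(v)=W_1(s)W_2(s)(1+O(c_0))$. In view of Lemma~\ref{lem:env}, it remains to show that the last factor in \eqref{eq:Xfac} has modulus at least $1/2$.

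Write $|s+\rho|=t\rho$. Then $t\ge1$ and $|s|\le t\rho\le2001\Lambda$, so $n\rho+\nu t\rho\le2002c_0\le1$. By Lemma~\ref{lem:alias},
\[
|s(s+\rho)^\nu a(s)|\lesssim\Theta:=(t\rho)^{\nu+1}(n\rho+\nu t\rho)^\chi .
\]
We bound $\Theta$ in two ways:
\[
\Theta\le2t^{\nu+2}(\rho A)^{\nu+1+\chi}\mu\le2t^{\nu+2}c_0^{\nu+1}\mu,
\qquad\quad \Theta\le(2001c_0)^{\nu+1}.
\]
Take the geometric mean of these bounds with weights $\lambda:=\min\{1,12/t\}$ and $1-\lambda$. We have $t^\lambda\le12$, and $\mu^\lambda\le|E(s)|$ by Lemma~\ref{lem:env}. Therefore
\[
\Theta\le24\,(12\cdot2001c_0)^{\nu+1}|E(s)|\lesssim c_0|E(s)| .
\]
This suffices when $c_0$ is small.
\end{pf}

\begin{prop}\label{prop:suff}
If $\Delta F\le c_0$, then the filters $Q$ and $\Gamma$ are stable, $Q$ is strictly proper with unit DC gain, and the DT-DOB \eqref{eq:dob} meets the specification.
\end{prop}

\begin{pf}
The hypothesis gives $\nu\Lambda\le c_0\alpha$ and $\rho A\le c_0$. Let $|w|\le1$ and put $x:=1-b$. By Lemma~\ref{lem:b}, $\re x\ge0$, $|x|\le\min\{2,\nu|v|\}$, and $x=0$ only at $w=1$. By \eqref{eq:T},
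\[
L=\frac{g}{800K}\cdot\frac{(1+2x)\,X\,(1+\delta_1)}{x\,(x+\alpha)^{\vartheta-1}},\qquad|\delta_1|\le\frac\alpha{20}.
\]
We distinguish three cases, with the convention that $|L|=\infty$ at a pole.

\emph{Case 1: $|v|\le1000\Lambda$.} Then $|x|\le1000c_0\alpha\le\alpha$ and $|1+2x|\ge1$. Since $K\alpha^\vartheta=1$, we obtain $|L|\gtrsim|X|/c_0$. For small $c_0$, Lemma~\ref{lem:X}(b) gives
\begin{equation}\label{eq:high}
|L|\ge10|W_2(s)|\ge10 .
\end{equation}

\emph{Case 2: $|v|>1000\Lambda$ and $|x|\ge1/8$.} Here $|X|\le1.03$, $|1+2x|\le5$ and $|x+\alpha|\ge1/8$. Hence $|L|\le5\cdot1.03\cdot1.05\cdot64/800<1/2$.

\emph{Case 3: $|v|>1000\Lambda$ and $|x|<1/8$.} Put $m:=\alpha/(|x|+\alpha)$ and $\delta_2:=X/b-1$. Then $L=L_0(1+\delta_1)(1+\delta_2)$, where
\[
L_0:=\frac g{800K}\cdot\frac{1+x-2x^2}{x\,(x+\alpha)^{\vartheta-1}} .
\]
For $c_0\le1/1000$ we have $\Lambda/|v|\le m(\nu\Lambda/\alpha+\Lambda/|v|)\le m/500$. Thus $|\delta_2|\le0.07m$ by Lemma~\ref{lem:X}(a). Also $|\delta_1|\le0.06m$, because $\alpha\le9m/8$. Together, the two factors change the argument by less than $m/4$.

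To bound the argument of $L_0$, assume by symmetry that $\im x\ge0$. Then
\[
0\le\arg x\le\frac\pi2,\qquad 0\le\arg(x+\alpha)\le\frac\pi2-m,\qquad 0\le\arg(1+x-2x^2)\le\frac\pi4 .
\]
The second bound follows from $\cos\arg(x+\alpha)\ge m$. The third follows from $|x|<1/8$ and $\im(x-2x^2)=(1-4\re x)\im x$. Consequently
\[
-\frac\pi4\le-\arg L_0\le\frac{\vartheta\pi}2-(\vartheta-1)m\le\pi-\varphi-\frac{2m}3 .
\]
It follows that $|\arg L|<\pi-\varphi$, and so $|1+L|>\sin\varphi=1/M$.

In all three cases $|1+L|>1/M$. This proves (S2), and shows that $\Psi$ has no unstable root at which $D^\dd D_{\mathsf c}\ne0$. The controller has no zero in $|w|\le1$. Its only pole there is $w=1$, where $P^\dd\ne0$ by Lemma~\ref{lem:X}(b). Since $\rho<\pi$, no two poles of $P$ differ by a nonzero multiple of $2\pi j$. Sampling therefore preserves minimality \citep{CF}, so $N^\dd$ and $D^\dd$ are coprime. Thus $\Psi=N^\dd N_{\mathsf c}\ne0$ at each unstable root of $D^\dd D_{\mathsf c}$, which proves (S1).

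If $s=j\theta$ with $|\theta|<\theta_0$, then $|v|\le\theta_0\le\Lambda$ and $|W_2(s)|\ge5^{N_2/2}\ge1/\varepsilon$. Hence (S3) follows from \eqref{eq:high}.

It remains to examine the filters. Their common denominator $x+bJ$ is nonzero at $w=1$, where $Q=1$. Elsewhere in the disc it equals $x(1+L)$, with $L$ formed from $g=1$ and $X=b$. Cases 2 and 3 apply to this $L$ with $\delta_2=0$ and no restriction on $v$, so the denominator does not vanish. Thus $Q$ and $\Gamma$ are stable, and realizing them separately adds only stable modes. Finally, $Q$ is strictly proper because $b(0)=0$.
\end{pf}

\section{Minimal Sampling Rate for Linear Time-invariant Controllers}\label{sec:main}

From now on, $C$ is an arbitrary LTI digital controller. We use the following consequences of (S1), which are read from $S=D^\dd D_{\mathsf c}/\Psi$ and $1-S=N^\dd N_{\mathsf c}/\Psi$. The sensitivity is analytic in $|w|\le1$. It vanishes, with multiplicity, at $w=e^{-\pp_i}$ whenever $\re\pp_i\ge0$. It equals $1$ at $w=0$ and at every zero of $P^\dd$ in the disc.

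The first lemma adapts the conformal mapping of \citet{Tann} and \citet{KT} to the constraint (S2). Put
\[
\beta:=\frac{K^q-1}{K^q+1},\qquad\text{so that}\qquad\beta>\frac16,\quad1-\beta\le2K^{-q}.
\]

\begin{lem}\label{lem:conf}
Let $P$ be strictly proper, and suppose that (S1) and (S2) hold for $gP$ for all $g\in[1,K]$. Let $S$ be the sensitivity for $P$. Then there is a function $f$, analytic in $|w|\le1$, such that $|f|\le\min\{1,|S|\}$, and $f=\beta$ wherever $S=1$.
\end{lem}

\begin{pf}
By (S1), (S2) and the maximum principle, $1+gL\ne0$ and $|1+gL|\ge1/M$ in the closed disc for all $g\in[1,K]$. Consider the analytic function
\[
Z:=1-\Big(1-\frac1K\Big)S=\frac{L+1/K}{L+1}.
\]
It omits $(-\infty,0]$, because $L$ omits $[-1,-1/K]$.

Suppose that $|\arg Z|>\pi-\varphi$ at some point. Then the segment $[1/K,1]$ subtends an angle greater than $\pi-\varphi$ at $t:=-L$. Hence $|\arg t|<\varphi$, and $t$ lies in the disc that has this segment as a diameter. The latter fact shows that $g:=\re t/|t|^2$ belongs to $[1,K]$. For this $g$ we get $|1+gL|=|\sin\arg t|<1/M$, a contradiction.

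Therefore $\re Z^q\ge0$, and $f:=(1-Z^q)/(1+Z^q)$ satisfies $|f|\le1$. If $S=1$, then $Z=1/K$ and $f=\beta$. As a function of $S$, the expression for $f$ maps the unit disc analytically into itself and fixes $0$. The Schwarz lemma gives $|f|\le|S|$ whenever $|S|<1$.
\end{pf}

The next lemma bounds the total amount of feedback available. Part (a) uses only the delay of one sample and is classical in essence. Part (b) gains the factor $\nu$ from the sampling zeros.

\begin{lem}\label{lem:budget}
Under the hypothesis of Lemma~\ref{lem:conf}, the following statements hold, where $S$ is evaluated at $w=e^{j\theta}$.
\begin{itemize}
\item[(a)] $\displaystyle\sum_i(\re\pp_i)^++\frac1{2\pi}\int_{-\pi}^{\pi}\ln^+\frac1{|S|}\,d\theta\le\ln\frac1\beta\le\min\{2,12K^{-q}\}$.
\item[(b)] Suppose also that $P$ has relative degree $\nu$, order at most $n$, and poles and zeros of modulus at most $\rho$, where $n\rho\le\eta_0$. Put $h:=\min\{1,120/\nu\}$ and $\theta_1:=\min\{\pi,50h\}$. Then
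\[
\sum_i(\re\pp_i)^++\int_{-\theta_1}^{\theta_1}\ln^+\frac1{|S|}\,d\theta\lesssim\frac1{\nu K^q}.
\]
If, in addition, (S3) holds for $P$, then $\theta_0\ln(1/\varepsilon)\lesssim1/(\nu K^q)$.
\end{itemize}
\end{lem}

\begin{pf}
Part (a) follows from Jensen's formula for $f$, since $f(0)=\beta$ and $|f|\le\min\{1,|S|\}$.

For (b), put $w_*:=1-h$ and $\tilde f:=(\beta-f)/(1-\beta f)$. Then $|\tilde f|\le1$, and $\tilde f$ vanishes wherever $S=1$. We claim that $|\tilde f(w_*)|\le0.01$. If $\nu\le120$, then $w_*=0$ and $\tilde f(w_*)=0$. Otherwise, Lemma~\ref{lem:zeros} supplies at least $\nu/8$ zeros $w=-t$ with $0<t\le1/e$. At $w_*$, the Blaschke factor of each of them is
\[
\frac{w_*+t}{1+tw_*}=1-\frac{(1-t)h}{1+tw_*}\le1-0.46h .
\]
Hence $|\tilde f(w_*)|\le\exp(-0.46\cdot120/8)<0.01$. The claim implies $|f(w_*)|\ge(\beta-0.01)/(1-0.01\beta)$, and so
\begin{equation}\label{eq:fstar}
|f(w_*)|>0.15,\qquad\ln\frac1{|f(w_*)|}\le7(1-\beta)\le14K^{-q}.
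\end{equation}

Let $w_i:=e^{-\pp_i}$, and let $\kappa(\theta):=(1-w_*^2)/(2\pi|e^{j\theta}-w_*|^2)$ be the Poisson kernel. The Poisson--Jensen formula gives
\begin{equation}\label{eq:PJ}
\ln\frac1{|f(w_*)|}\ge\sum_{\re\pp_i>0}\ln\Big|\frac{1-\bar w_iw_*}{w_*-w_i}\Big|+\int_{-\pi}^{\pi}\kappa(\theta)\ln^+\frac1{|S|}\,d\theta .
\end{equation}
For $|\theta|\le\theta_1$ we have $\kappa(\theta)\ge h/(2\pi(h^2+\theta^2))\gtrsim1/h$. Also $|\pp_i|\le\rho\le h/2$, so each term of the sum is at least
\[
\frac{(1-w_*^2)(1-|w_i|^2)}{2|1-\bar w_iw_*|^2}\gtrsim\frac{\re\pp_i}{h}.
\]
Together with \eqref{eq:fstar} and $h\le120/\nu$, this proves the displayed bound in (b).

The last statement follows from that bound once we show that $\theta_0\le\theta_1$. Since $|e^{j\theta}-w_*|\ge|\theta|/\pi$, we have $\kappa(\theta)\le\pi h/\theta^2$. If $\theta_0>\theta_1$, the arc on which (S3) holds therefore has $\kappa$-measure at least $1-2\pi/50>0.87$. Then \eqref{eq:PJ} gives $|f(w_*)|\le10^{-0.87}<0.15$, contrary to \eqref{eq:fstar}.
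\end{pf}

We now turn to aliasing. When a pair of uncertain poles moves around $\pm j\omega$, the value $P(j\omega)$ covers the whole plane outside a small disc. In the sampled model, aliasing shifts this disc away from the origin. If the shift is large, the discs that belong to two different gains are disjoint, and no value is left for $-1/C$. The next lemma makes this precise.

For $\omega\in[\rho/4,\rho/2]$ and complex $\xi$ with $|\xi|\le r:=\rho^2/1000$, define
\[
D_\xi(s):=s^2+\frac{\im\xi}{\omega}\,s+\omega^2+\re\xi .
\]
This real polynomial satisfies $D_\xi(j\omega)=\xi$, and its roots have modulus less than $\rho$.

\begin{lem}\label{lem:cover}
Let $\rho\le1$. Let $G$ be a ratio of monic real polynomials whose roots have modulus at most $\rho$ and lie off the imaginary axis, and suppose that $P_\xi:=G/D_\xi$ is strictly proper. Let $a_\xi$ be the aliasing term of $P_\xi$ at $s=j\omega$, and assume that
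\begin{equation}\label{eq:const}
|a_\xi-a_0|\le|a_0|/6\qquad\text{for all }|\xi|\le r .
\end{equation}
If (S1) holds for $P_\xi$ and $2P_\xi$ for all $|\xi|\le r$, then, with $\delta:=|G(j\omega)|/(\omega r)$,
\[
|a_0|\le6\delta\qquad\text{and}\qquad|vC|\ge\frac1{8\delta}\quad\text{at }w=e^{-j\omega}.
\]
\end{lem}

\begin{pf}
All discrete-time functions are evaluated at $w=e^{-j\omega}$. Since $P_0$ has a pole at $j\omega$, internal stability forces $C\ne0$. Thus $Y:=-1/(vC)$ is finite, with $Y=0$ if $C$ has a pole. By \eqref{eq:alias}, internal stability also implies
\begin{equation}\label{eq:avoid}
\frac{G(j\omega)}{j\omega\xi}+a_\xi\ne\frac Yg\qquad\text{for }0<|\xi|\le r,\ g\in\{1,2\}.
\end{equation}
Fix $g\in\{1,2\}$, and suppose that $|Y/g-a_\xi|\ge\delta$ for all $|\xi|\le r$. Then
\[
\xi\longmapsto\frac{G(j\omega)}{j\omega\,(Y/g-a_\xi)}
\]
maps the disc $|\xi|\le r$ continuously into itself and never vanishes. By Brouwer's theorem it has a fixed point, which contradicts \eqref{eq:avoid}.

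Hence there are $\xi_1$ and $\xi_2$ with $|Y-a_{\xi_1}|<\delta$ and $|Y-2a_{\xi_2}|<2\delta$. By \eqref{eq:const}, $|a_0|/2\le|2a_{\xi_2}-a_{\xi_1}|<3\delta$. It follows that $|Y|<\delta+7|a_0|/6<8\delta$.
\end{pf}

We can now state and prove the main result.

\begin{thm}\label{thm:main}
There are absolute constants $0<c_0<c_1$ with the following property. Let $\mathcal P$ be as in Assumption~\ref{asm}, so that $K\ge2$ and $\mu\le e^{-n}$. Let $M\in[2,\infty]$, $\Omega\ge0$ and $0<\varepsilon\le1/10$, and let $F$ be given by \eqref{eq:F} and \eqref{eq:qA}.
\begin{itemize}
\item[(a)] For every $\Delta\le c_0/F$, the DT-DOB \eqref{eq:dob} satisfies (S1)--(S3) for all $P\in\mathcal P$.
\item[(b)] If $n\ge\nu+2$, then for every $\Delta\ge c_1/F$, no LTI digital controller satisfies (S1)--(S3) for all $P\in\mathcal P$.
\end{itemize}
\end{thm}

\begin{pf}
Item (a) is Proposition~\ref{prop:suff}. For (b), suppose that $C$ meets the specification. We must show that
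\[
\Delta F=\nu K^q\ell\rho+\nu K^q\theta_0\ln(1/\varepsilon)+\rho A\lesssim1 .
\]

\emph{Step 1: reduction to small $n\rho$.} The plants $g(s+\rho)^{n-\nu}/(s-\rho)^n$ with $g\in[1,K]$ belong to $\mathcal P$. Lemma~\ref{lem:budget}(a) gives $n\rho\le\min\{2,12K^{-q}\}$. Replacing $R$ by $\eta_0R/2$ shrinks $\mathcal P$ and changes $F$ by at most an absolute factor. We may therefore assume that
\begin{equation}\label{eq:small}
n\rho\le\min\{\eta_0,12K^{-q}\}.
\end{equation}

\emph{Step 2: the attenuation band.} The plant $P_-:=(s+\rho)^{-\nu}$ and its multiples by $g\in[1,K]$ belong to $\mathcal P$. By Lemma~\ref{lem:budget}(b), $\nu K^q\theta_0\ln(1/\varepsilon)\lesssim1$.

\emph{Step 3: a family with a notch.} Fix $\omega\in[\rho/4,\rho/2]$, put $\tau:=4\mu r\le\omega^2$, and define
\[
N(s):=s^2+\frac\tau\omega s+\omega^2,\qquad G(s):=N(s)\frac{(s+\rho)^{n-\nu-2}}{(s-\rho)^{n-2}},\qquad P_\xi:=\frac G{D_\xi}.
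\]
The roots of $N$ are stable and have modulus $\omega$. To check Assumption~\ref{asm}(c), let $s=jt\omega$ with $t$ real. Then $|(s+\rho)^\nu P_\xi|=|N/D_\xi|$, and
\[
|D_\xi|\le\omega^2|1-t^2|+r\max\{1,|t|\},\qquad|N|^2=\omega^4(1-t^2)^2+\tau^2t^2 .
\]
Since $\tau\le\omega^2$ and $(1-t^2)^2+t^2\ge3/4$, we have $|N|\ge(\tau/2)\max\{1,|t|\}$. Also $|N|\ge\omega^2|1-t^2|$. Hence
\[
|D_\xi/N|\le1+2r/\tau=1+1/(2\mu)\le1/\mu .
\]
Thus $P_\xi$ and $2P_\xi$ belong to $\mathcal P$ for all $|\xi|\le r$.

\emph{Step 4: the aliasing term.} Apply Lemma~\ref{lem:alias} to $P_\xi$ at $s=j\omega$, where $\eta\le2n\rho\le2\eta_0$. For odd $\nu$, the value $a_\xi$ equals a fixed number times $1+O(\eta_0^2)$. For even $\nu$ we have $n\ge4$ and
\[
\sigma=(2n-\nu-4)\rho+\frac\tau\omega-j(\nu+1)\omega-\frac{\im\xi}\omega .
\]
The first term is at least $(n-2)\rho\ge n\rho/2$. The last term has modulus at most $\rho/250$, and $\eta^2\le4\eta_0n\rho$. For both parities, a small $\eta_0$ therefore ensures \eqref{eq:const}, together with
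\[
|a_0|\gtrsim(2\pi)^{-\nu-1-\chi}(n\rho)^\chi .
\]
Lemma~\ref{lem:cover} applies with
\[
\delta=\frac{4\mu}{\omega|j\omega+\rho|^\nu}\le16\mu\rho^{-\nu-1}.
\]
Its first conclusion gives $(\rho A/2\pi)^{\nu+1+\chi}\lesssim1$, and so $\rho A\lesssim1$.

\emph{Step 5: the depth of the notch.} At $s=j\omega$, the aliasing term of $P_-$ is $O(1)$ by Lemma~\ref{lem:alias}, whereas $|P_-(s)/s|\ge(2\rho)^{-\nu-1}\ge(2\eta_0)^{-2}$. Hence $|P_-^\dd|\ge|v|/(2\omega|j\omega+\rho|^\nu)$ at $w=e^{-j\omega}$. The second conclusion of Lemma~\ref{lem:cover} now gives
\[
|CP_-^\dd|\ge\frac1{64\mu}\qquad\text{for every }\omega\in[\rho/4,\rho/2].
\]
If $\ell\ge10$, the sensitivity for $P_-$ thus has modulus at most $e^{-\ell/2}$ on an arc of length $\rho/4$ within $|\theta|\le\theta_1$. Lemma~\ref{lem:budget}(b) yields $\nu K^q\ell\rho\lesssim1$. If $\ell<10$, the same bound follows from \eqref{eq:small}.

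Steps 2, 4 and 5 bound the three terms of $\Delta F$.
\end{pf}

Feasibility need not be monotone in $\Delta$, and the theorem does not rely on monotonicity. It decides every sampling period outside the window $(c_0/F,c_1/F)$, whose relative width does not depend on the data.

\section{Further Remarks on the Sampling Rate}\label{sec:rem}

\subsection{Gain Uncertainty and Sampling Zeros}

Lemma~\ref{lem:budget} concerns a single plant with uncertain gain. The factor $K^q$ is therefore unavoidable for any family that contains the multiples $gP$, $g\in[1,K]$, of one plant, provided that this plant has a pole in the open right half-plane or that $\Omega>0$. The exponent is $1/2$ for stability alone and $3/5$ for a sensitivity peak of $2$.

For comparison, the design guideline of \citet[Section~7]{Park} leads to a fast polynomial of the form $(z-1)V(z)+g\gamma B_{\nu-1}(z)$, where $V$ is Schur and $\gamma>0$ is small. If $V$ is kept fixed as $K$ grows, stability at $g=K$ forces $\gamma$ to be of order at most $1/K$. At $g=1$, a root then lies within a distance of order $1/K$ from $z=1$. Under fast sampling and for fixed $\varepsilon$, the DT-DOB \eqref{eq:dob} attenuates a normalized band of order $1/(\nu K^q)$.

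Plants without zeros are not covered by Theorem~\ref{thm:main}(b), but the same lemmas settle their case.

\begin{cor}\label{cor:allpole}
Consider all plants $g/D(s)$, where $g\in[1,K]$, $K\ge2$, and $D$ is real and monic of degree $\nu$ with roots of modulus at most $R$. For this family, both statements of Theorem~\ref{thm:main} hold, with other absolute constants, when $F$ is replaced by $\nu K^q(\nu R+\Omega\ln(1/\varepsilon))$.
\end{cor}

\begin{pf}
Since $|j\omega+R|\ge(|\omega|+R)/\sqrt2$, the family is contained in $\mathcal P(\nu,\nu,R,e^{-\nu},K)$, for which $A\lesssim1$. Sufficiency follows from Theorem~\ref{thm:main}(a). For necessity, Lemma~\ref{lem:budget}(a) applied to $(s-\rho)^{-\nu}$ gives $\nu\rho\le2$. Now apply Lemma~\ref{lem:budget}(b) to $(s-\eta_0\rho/2)^{-\nu}$.
\end{pf}

\subsection{Raising the Relative Degree by an Analog Filter}

An analog low-pass filter in front of the sampler raises the relative degree and creates unstable sampling zeros. By \eqref{eq:F}, this increases the first term only linearly, while it decreases the exponent in $A$.

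\begin{cor}\label{cor:filter}
Under Assumption~\ref{asm}, let the output pass through $(R/(s+R))^{n_{\mathsf f}}$ before it is sampled, where $n_{\mathsf f}=\lceil\ell\rceil$. Then a DT-DOB meets the specification for the filtered plants whenever $1/\Delta$ exceeds an absolute multiple of $\ell K^q(\ell R+\Omega\ln(1/\varepsilon))$.
\end{cor}

\begin{pf}
We have $n+n_{\mathsf f}\le3\ell$. After division by the known gain $R^{n_{\mathsf f}}$, the filtered plants belong to $\mathcal P(n+n_{\mathsf f},\nu+n_{\mathsf f},R,\mu^3,K)$. For this set, $A\le(2n_{\mathsf f}e^{3\ell})^{1/(n_{\mathsf f}+2)}\lesssim1$. Apply Theorem~\ref{thm:main}(a).
\end{pf}

\subsection{Scope of the Result}

The lower bounds concern LTI controllers with a ZOH. Periodic controllers can have larger gain margins \citep{KPT}, and nonlinear dynamic state feedback can stabilize any compact set of stabilizable discrete-time systems \citep{SHW}. No claim is made here about those classes.

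Items (S2) and (S3) refer to the sampled output and do not constrain intersample behavior or the noise gain of the controller. We have not optimized the constants, and the values given by the proofs are far apart. Theorem~\ref{thm:main} is thus a scaling law and not a numerical tuning rule. When $\mu>e^{-n}$, Item (a) still applies with $\mu$ replaced by $e^{-n}$, but we do not claim that the resulting rate is necessary.

\section{Example: Plants of Relative Degree One}\label{sec:ex}

The proof of Theorem~\ref{thm:main}(b) uses lightly damped zeros at an unknown frequency. The following example shows that the aliasing obstruction also occurs with well-damped zeros at a known location. Let $\mathcal K_n$ consist of the plants
\[
P(s)=g\,\frac{(s+R/2)^{m-1}}{D(s)},\qquad1\le g\le2,\quad1\le m\le n,
\]
where $D$ is real and monic of degree $m$ with roots of modulus at most $R$. These plants have no sampling zeros.

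\begin{prop}\label{prop:ex}
There is an absolute constant $c>0$ such that, if an LTI digital controller stabilizes every plant in $\mathcal K_n$, then $1/\Delta\gtrsim Re^{cn}$. Conversely, a DT-DOB stabilizes every plant in $\mathcal K_n$ whenever $1/\Delta$ exceeds an absolute multiple of $Re^{n/2}$. With the analog filter of Corollary~\ref{cor:filter}, an absolute multiple of $Rn^2$ suffices.
\end{prop}

\begin{pf}
Since $|j\omega+R/2|\ge(|\omega|+R)/\sqrt5$, we have $\mathcal K_n\subset\mathcal P(n,1,R,e^{-n},2)$. The two upper bounds follow from Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:filter} with $M=\infty$ and $\Omega=0$.

For the lower bound, Lemma~\ref{lem:budget}(a) applied to $(s+\rho/2)^{n-1}/(s-\rho)^n$ gives $n\rho\le2$. Put $m:=\lfloor\eta_0n/2\rfloor$, so that $m\rho\le\eta_0$. If $m<3$, then $n$ is bounded and we are done. Otherwise take
\[
\omega=\frac\rho4,\qquad G(s)=\frac{(s+\rho/2)^{m-1}}{(s+\rho)^{m-2}} .
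\]
The plants $G/D_\xi$ and $2G/D_\xi$ belong to $\mathcal K_n$. Lemma~\ref{lem:alias}, with the order bound $m$, gives $a_\xi=-(1+O(\eta_0^2))/12$, so \eqref{eq:const} holds. Moreover, $|j\omega+\rho/2|^2/|j\omega+\rho|^2=5/17$. Lemma~\ref{lem:cover} therefore yields
\[
1\lesssim|a_0|\le6\delta\lesssim\rho^{-2}(5/17)^{m/2}.
\]
Hence $1/\rho\gtrsim(17/5)^{m/4}$, as required.
\end{pf}

\section{Conclusion}

For the minimum phase plants of Assumption~\ref{asm} with $n\ge\nu+2$, we have determined up to absolute constants the sampling rate at which an LTI digital controller can guarantee stability, a sensitivity peak and an attenuation band. A DT-DOB attains this rate. Gain uncertainty enters with an exponent between $1/2$ and $3/5$, and the sampling zeros contribute a factor equal to the relative degree. Aliasing imposes a separate requirement, which can be exponential in the plant order and which an analog low-pass filter removes. The best constants, and the corresponding rates for time-varying controllers, remain open.

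\appendix

\section{Proof of Lemma~\ref{lem:alias}}

Put $t:=2\pi jk$ with $k\ne0$. Then $P(s_k)/(gs_k)=t^{-\nu-1}e^{\psi}$, where
\[
\psi:=-(\nu+1)\ln\Big(1+\frac st\Big)+\sum_i\ln\Big(1-\frac{\zz_i}{s+t}\Big)-\sum_i\ln\Big(1-\frac{\pp_i}{s+t}\Big).
\]
We have $|t|\ge2\pi$, $|s|\le1$, $\rho\le1$, and $(\nu+1)|s|+\sum_i|\zz_i|+\sum_i|\pp_i|\le2\eta$. Expanding the logarithms gives $\psi=\sigma/t+O(\eta^2/|t|^2)$, with $|\sigma|\le2\eta$. Hence
\[
\frac{P(s_k)}{gs_k}=t^{-\nu-1}+\sigma t^{-\nu-2}+O\big(\eta^2|t|^{-\nu-3}\big).
\]
Now sum over $k\ne0$. Odd powers of $t$ cancel, and $\sum_{k\ne0}t^{-i}=2\zeta(i)(2\pi j)^{-i}$ for even $i$. The remainders sum to $O(\eta^2(2\pi)^{-\nu-3})$. This gives both formulas. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:zeros}}

Let $s=t+j\pi$ with $1\le t\le\pi$, so that $w=-e^{-t}$. Since $s_{-1-k}=\bar s_k$, formula \eqref{eq:alias} reads
\[
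P^\dd=2g(1+e^{-t})\,\re\sum_{k\ge0}U(s_k)s_k^{-\nu-1},\qquad U(s)=s^\nu P(s)/g .
\]
Because $|s_k|\ge\pi$ and $n\rho\le\eta_0$, a small $\eta_0$ ensures $|U(s_k)-1|\le1/10$. Moreover,
\[
\sum_{k\ge1}\Big|\frac s{s_k}\Big|^{\nu+1}\le\sum_{k\ge1}\frac2{(2k+1)^2}<\frac12 .
\]
Since $0.9>1.1/2$, the value $P^\dd/g$ has the sign of $s^{-\nu-1}$ whenever the latter is real.

As $t$ increases from $1$ to $\pi$, the argument of $s$ decreases monotonically by $\arctan\pi-\pi/4>\pi/7$. Thus $(\nu+1)\arg s$ passes through at least $\lfloor\nu/7\rfloor$ consecutive multiples of $\pi$, at which the signs alternate. The real function $P^\dd$ is continuous on this interval. It therefore has at least $\nu/7-2$ distinct zeros there, and $\nu/7-2\ge\nu/8$ for $\nu\ge112$. \hfill$\blacksquare$

\begin{thebibliography}{20}

\bibitem[{\AA}str\"om et~al.(1984)]{AHS}
{\AA}str\"om, K.~J., Hagander, P., \& Sternby, J. (1984). Zeros of sampled systems. \emph{Automatica}, 20(1), 31--38.

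\bibitem[Bode(1945)]{Bode}
Bode, H.~W. (1945). \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand.

\bibitem[Chen et~al.(2008)]{CHQM}
Chen, J., Hara, S., Qiu, L., \& Middleton, R.~H. (2008). Best achievable tracking performance in sampled-data systems via LTI controllers. \emph{IEEE Transactions on Automatic Control}, 53(11).

\bibitem[Chen \& Francis(1995)]{CF}
Chen, T., \& Francis, B.~A. (1995). \emph{Optimal Sampled-Data Control Systems}. Springer.

\bibitem[Freudenberg et~al.(1995)]{FMB}
Freudenberg, J.~S., Middleton, R.~H., \& Braslavsky, J.~H. (1995). Inherent design limitations for linear sampled-data feedback systems. \emph{International Journal of Control}, 61(6).

\bibitem[Fu \& Dumont(1989)]{FD}
Fu, Y., \& Dumont, G.~A. (1989). Choice of sampling to ensure minimum-phase behaviour. \emph{IEEE Transactions on Automatic Control}, 34(5).

\bibitem[Godler et~al.(2002)]{GHO}
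Godler, I., Honda, H., \& Ohnishi, K. (2002). Design guidelines for disturbance observer's filter in discrete time. In \emph{Proceedings of International Workshop on Advanced Motion Control}, pp. 390--395.

\bibitem[Hagiwara et~al.(1993)]{HYA}
Hagiwara, T., Yuasa, T., \& Araki, M. (1993). Stability of the limiting zeros of sampled-data systems with zero- and first-order holds. \emph{International Journal of Control}, 58(6).

\bibitem[Horowitz \& Sidi(1978)]{HS}
Horowitz, I., \& Sidi, M. (1978). Optimum synthesis of non-minimum phase feedback systems with plant uncertainty. \emph{International Journal of Control}, 27(3).

\bibitem[Khargonekar et~al.(1985)]{KPT}
Khargonekar, P.~P., Poolla, K., \& Tannenbaum, A. (1985). Robust control of linear time-invariant plants using periodic compensation. \emph{IEEE Transactions on Automatic Control}, 30(11).

\bibitem[Khargonekar \& Tannenbaum(1985)]{KT}
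Khargonekar, P.~P., \& Tannenbaum, A. (1985). Non-Euclidean metrics and the robust stabilization of systems with parameter uncertainty. \emph{IEEE Transactions on Automatic Control}, 30(10).

\bibitem[Kim \& Chen(2026)]{KC}
Kim, H., \& Chen, W.-H. (2026). Finite global $H_\infty$ optimization of the Q-filter time constant for nominal-response recovery in SISO disturbance observers under parametric plant uncertainty. arXiv:2611.01385.

\bibitem[Morari \& Zafiriou(1989)]{MZ}
Morari, M., \& Zafiriou, E. (1989). \emph{Robust Process Control}. Prentice Hall.

\bibitem[Ohnishi(1987)]{Ohnishi}
Ohnishi, K. (1987). A new servo method in mechatronics. \emph{Transactions of the Japanese Society of Electrical Engineers}, 107-D, 83--86.

\bibitem[Park et~al.(2019)]{Park}
Park, G., Lee, C., Joo, Y., \& Shim, H. (2019). Robust stability of discrete-time disturbance observers: Understanding interplay of sampling, model uncertainty and discrete-time designs. arXiv:1901.08722.

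\bibitem[Sariyildiz et~al.(2020)]{Sari}
Sariyildiz, E., Hangai, S., Uzunovic, T., Nozaki, T., \& Ohnishi, K. (2020). Stability and robustness of the disturbance observer-based motion control systems in discrete-time domain. arXiv:2010.08075.

\bibitem[Shakouri et~al.(2026)]{SHW}
Shakouri, A., Heidema, M., \& van Waarde, H.~J. (2026). Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010.

\bibitem[Shim \& Jo(2009)]{SJ}
Shim, H., \& Jo, N.~H. (2009). An almost necessary and sufficient condition for robust stability of closed-loop systems with disturbance observer. \emph{Automatica}, 45(1), 296--299.

\bibitem[Tannenbaum(1980)]{Tann}
Tannenbaum, A. (1980). Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. \emph{International Journal of Control}, 32(1).

\bibitem[Yan \& Anderson(1990)]{YA}
Yan, W., \& Anderson, B.~D.~O. (1990). The simultaneous optimization problem for sensitivity and gain margin. \emph{IEEE Transactions on Automatic Control}, 35(5).

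\end{thebibliography}
\end{document}
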